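# A Short Proof of the Error Bound for the Linear Functional Strategy in Regularized Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriukova, Panasiuk, Pereverzyev and Tkachenko showed that a regularized ranker estimates linear functionals of the target function with a higher order of accuracy than the function itself. We give a short proof of their theorem. An index function covered by a qualification becomes Lipschitz once it is made constant below the regularization parameter. This allows both source conditions to be rewritten in terms of the empirical operator, after which only two scalar estimates remain. Apart from the spectral theorem, the only result used without proof is Hoeffding's inequality in a Hilbert space. The argument also removes the structural assumptions on the index function of the target and the condition linking the sample size to the confidence level.

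*Keywords:* Regularization, Ranking, Linear functional strategy, General source condition, Hilbert–Schmidt norm

## 1. Introduction

In least squares ranking one uses a labeled sample to learn a function whose differences $f(x)-f(x')$ predict the differences of the labels. In a Reproducing Kernel Hilbert Space (RKHS) this leads to an ill-posed equation with an unknown operator $L_K$, which has to be replaced by an empirical operator $L_{\mathbf x}$. Regularized solutions of the empirical equation have been studied in [2, 3].

The linear functional strategy (LFS) of [1] combines several such solutions, using estimates of their inner products with the target function. It rests on Theorem 7 of [1], the main result of that paper. If the target and the functional satisfy source conditions with index functions $\varphi$ and $\psi$, then the inner product is recovered with an error of order $\varphi(\alpha)\psi(\alpha)$, for a regularization parameter $\alpha$ that does not depend on the functional.

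The difficulty is that the source conditions involve $L_K$, while the algorithm involves $L_{\mathbf x}$. The proof in [1] follows the technique of [4]. It splits $\varphi$ into a Lipschitz factor and an operator monotone factor, and breaks the error into seven terms. These are estimated with the integral representation of operator monotone functions and a separate perturbation inequality for each kind of factor.

Later work on regression has reduced the role of operator monotonicity. Blanchard, Mathé and Mücke [5] keep the splitting, but require the second factor only to be non-decreasing and sublinear. Gupta and Sivananthan [6] dispense with the splitting. They treat the integer part of the qualification by a telescoping identity for powers of resolvents and the fractional part by the Cordes inequality; the same tools are used in [7]. These papers obtain capacity-dependent rates, which we do not pursue, but their error norms correspond only to $\psi(t)=t^s$ with $0\le s\le 1/2$. More general weights appear in [8] for density ratio estimation, again with operator monotone factors. We are not aware of a proof of the full theorem other than the original one.

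In the present note one elementary statement, Proposition 3, handles both $\varphi$ and $\psi$. It needs no splitting, integral representation or interpolation inequality. Its operator-theoretic ingredient is the classical fact, going back to Birman and Solomyak (see [9]), that Lipschitz functions act in a Lipschitz way in the Hilbert–Schmidt norm. We include the two-line proof. The idea of using this norm to avoid operator monotonicity is taken from [5], which is the closest predecessor of our argument. What we add is the observation that the covering assumption, already present in the theorem, makes both index functions Lipschitz above $\alpha$, with constants that the sampling error $m^{-1/2}$ can absorb.

Section 2 fixes the setting. Section 3 contains three auxiliary statements, the proof of the theorem, and the resulting bound on the excess risk.

## 2. Problem Setting

Let $\rho$ be a probability distribution on $X\times[-M,M]$ with regression function $f_\rho(x)=\int y\,d\rho(y|x)$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from $\rho$. We write $E$ for the expectation with respect to $\rho$ and $\hat E$ for the average over $\mathbf z$.

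As usual, $\mathcal H_K$ is a separable RKHS on $X$ with a measurable kernel $K$, $K_x=K(x,\cdot)$, and $0<\kappa=\sup_x\sqrt{K(x,x)}<\infty$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal H_K$. The Hilbert–Schmidt norm $\|\cdot\|_{HS}$ dominates the operator norm, and the operator $a\otimes b=\langle b,\cdot\rangle a$ has $\|a\otimes b\|_{HS}=\|a\|\|b\|$.

Let $S_{\mathbf x}f=(f(x_i))_{i=1}^m$, $\mathbf y=(y_i)_{i=1}^m$ and $\mathbb D=m\mathbb I-\mathbf 1\mathbf 1^T$. The operators and the data of the ranking problem in [1] can be written as

$$
\begin{aligned}
L_K&=E[K_x\otimes K_x]-EK_x\otimes EK_x,\\
L_{\mathbf x}=m^{-2}S_{\mathbf x}^*\mathbb DS_{\mathbf x}&=\hat E[K_x\otimes K_x]-\hat EK_x\otimes\hat EK_x,\\
m^{-2}S_{\mathbf x}^*\mathbb D\mathbf y&=\hat E[yK_x]-\hat Ey\,\hat EK_x .
\end{aligned}
$$

Thus $\langle L_Kf,f\rangle$ and $\langle L_{\mathbf x}f,f\rangle$ are the true and the empirical variance of $f(x)$. Both operators are self-adjoint and Hilbert–Schmidt, with spectra in $[0,\kappa^2]$. Throughout we fix $d\ge2\kappa^2$.

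### 2.1. One-parameter regularization

**Definition 1.** *A family $g_\alpha:[0,d]\to\mathbb R$, $\alpha>0$, with residuals $r_\alpha(t)=1-tg_\alpha(t)$, is a regularization of qualification $p>0$ if there are constants $\gamma_0,\gamma_{-1},\gamma_p$ such that*

$$
|r_\alpha(t)|\le\gamma_0,\qquad |g_\alpha(t)|\le\frac{\gamma_{-1}}{\alpha},\qquad t^p|r_\alpha(t)|\le\gamma_p\alpha^p,\qquad 0<t\le d. \tag{1}
$$

The regularized ranker is

$$
f_{\mathbf z}^\alpha=g_\alpha(L_{\mathbf x})\,m^{-2}S_{\mathbf x}^*\mathbb D\mathbf y .
$$

If $L_{\mathbf x}f=0$, then $f$ is constant on the sample, so $\mathbb DS_{\mathbf x}f=0$ and $f\perp S_{\mathbf x}^*\mathbb D\mathbf y$. Hence the value $g_\alpha(0)$ does not affect $f_{\mathbf z}^\alpha$, and we set $g_\alpha(0)=0$.

### 2.2. General source condition

**Definition 2.** *An index function is a non-decreasing function $\chi:[0,d]\to\mathbb R$ with $\chi(0)=0$ and $\chi(t)>0$ for $t>0$. It is covered by $p$ if $t^p/\chi(t)$ is non-decreasing on $(0,d]$. It belongs to $\Psi_d$ if it is operator monotone, that is, if $0\le A_1\le A_2\le dI$ implies $\chi(A_1)\le\chi(A_2)$.*

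A source condition is an inclusion $f\in \mathrm{Range}(\chi(L_K))$. In [1] the index function of $f_\rho$ is taken from $\Psi_d\cup\Phi_d$, where $\Phi_d$ consists of the products of a function from $\Psi_d$ and a non-decreasing Lipschitz function vanishing at zero. We will not need this restriction.

For an index function $\chi$ and $\alpha\in(0,d]$ we put

$$
\chi_\alpha(t)=\chi(\max\{t,\alpha\}).
$$

## 3. LFS under empirical source conditions

### 3.1. Preliminaries

Operator monotonicity enters only through the following scalar inequality.

**Proposition 1.** *If $\psi\in\Psi_d$ and $0<\alpha\le t\le\kappa^2$, then*

$$
\psi(t)\le\frac{2t}{\alpha}\,\psi(\alpha). \tag{2}
$$

*Proof.* Take a unit vector $e=(a,b)^T\in\mathbb R^2$ with $a^2=\alpha/(2t)$. Since $t\le d/2$, the Cauchy–Schwarz inequality gives, for all $w\in\mathbb R^2$,

$$
t(aw_1+bw_2)^2\le t\Big(\frac{a^2}{\alpha}+\frac{b^2}{d}\Big)(\alpha w_1^2+dw_2^2)\le\alpha w_1^2+dw_2^2 .
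$$

So $t\,ee^T\le\mathrm{diag}(\alpha,d)$, and therefore $\psi(t)\,ee^T\le\mathrm{diag}(\psi(\alpha),\psi(d))$. Comparing the upper left entries gives (2). □

The next statement is a variant of the sampling estimates of [2, 3]. We derive it from Hoeffding's inequality in a separable Hilbert space [10, Theorem 3.5]: if $\zeta_1,\dots,\zeta_m$ are independent and centered, and $\|\zeta_i\|\le R$, then with confidence $1-\delta$

$$
\Big\|\frac1m\sum_{i=1}^m\zeta_i\Big\|\le\frac{\sqrt2\,R\,b_\delta}{\sqrt m},\qquad b_\delta:=\sqrt{\log\frac2\delta}.
$$

**Proposition 2.** *Let $f_\rho\in\mathcal H_K$ and $\xi=m^{-2}S_{\mathbf x}^*\mathbb D\mathbf y-L_{\mathbf x}f_\rho$. For any $\delta\in(0,1)$, with confidence $1-\delta$,*

$$
\|L_K-L_{\mathbf x}\|_{HS}\le\frac{18\kappa^2b_\delta}{\sqrt m},\qquad \|\xi\|\le\frac{24\kappa Mb_\delta}{\sqrt m}. \tag{3}
$$

*Proof.* Put $k=K_x/\kappa$ and $\eta=(y-f_\rho(x))/(2M)$. Then $\|k\|\le1$, $|\eta|\le1$, $E\eta=0$ and $E[\eta k]=0$. The vector $\zeta=(k\otimes k,\,k,\,\eta k,\,\eta)$ has norm at most $2$ in $HS\oplus\mathcal H_K\oplus\mathcal H_K\oplus\mathbb R$. By Hoeffding's inequality with $R=4$, with confidence $1-\delta$ all four components of $\hat E\zeta-E\zeta$ have norm at most $6b_\delta/\sqrt m$. Now (3) follows from the identities

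$$
\begin{aligned}
\kappa^{-2}(L_{\mathbf x}-L_K)&=(\hat E-E)[k\otimes k]-(\hat Ek-Ek)\otimes\hat Ek-Ek\otimes(\hat Ek-Ek),\\
(2\kappa M)^{-1}\xi&=\hat E[\eta k]-\hat E\eta\,\hat Ek. \qquad\square
\end{aligned}
$$

We now turn a source condition for $L_K$ into one for $L_{\mathbf x}$. Let $q=\max\{1,p\}$.

**Proposition 3.** *Let $\chi$ be an index function covered by $p$, let $\alpha\in(0,d]$, and let $N\ge0$ satisfy*

$$
\frac{\chi(t)}{\chi(\alpha)}\le Nt\qquad\text{whenever }\alpha\le t\le\kappa^2. \tag{4}
$$

*Then for every $w\in\mathcal H_K$ there is $\tilde w\in\mathcal H_K$ with*

$$
\chi(L_K)w=\chi_\alpha(L_{\mathbf x})\tilde w,\qquad \|\tilde w\|\le\big(1+qN\|L_K-L_{\mathbf x}\|_{HS}\big)\|w\| .
$$

*Proof.* For $\alpha\le s\le t\le\kappa^2$ the covering assumption gives $\chi(s)\ge(s/t)^q\chi(t)$. By Bernoulli's inequality and (4),

$$
0\le\chi(t)-\chi(s)\le q\Big(1-\frac st\Big)\chi(t)\le qN\chi(\alpha)(t-s).
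$$

Since $\chi_\alpha$ is constant on $[0,\alpha]$, it is Lipschitz on $[0,\kappa^2]$ with constant $qN\chi(\alpha)$.

Choose orthonormal bases with $L_Ke_i=s_ie_i$ and $L_{\mathbf x}e_j'=t_je_j'$. For any bounded function $h$,

$$
\langle(h(L_K)-h(L_{\mathbf x}))e_i,e_j'\rangle=(h(s_i)-h(t_j))\langle e_i,e_j'\rangle .
$$

Comparing the sums of squares of these entries for $h=\chi_\alpha$ and for $h(t)=t$, we get

$$
\|\chi_\alpha(L_K)-\chi_\alpha(L_{\mathbf x})\|_{HS}\le qN\chi(\alpha)\|L_K-L_{\mathbf x}\|_{HS}. \tag{5}
$$

As $0\le\chi\le\chi_\alpha$, we can write $\chi(L_K)w=\chi_\alpha(L_K)w_0$ with $\|w_0\|\le\|w\|$. As $\chi_\alpha\ge\chi(\alpha)$, the operator $\chi_\alpha(L_{\mathbf x})$ has an inverse of norm at most $1/\chi(\alpha)$. In view of (5), the element

$$
\tilde w=w_0+\chi_\alpha(L_{\mathbf x})^{-1}\big(\chi_\alpha(L_K)-\chi_\alpha(L_{\mathbf x})\big)w_0
$$

has both required properties. □

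### 3.2. Error bounds

Let $\Theta(t)=t\varphi(t)$. The parameter choice of [1] is $\alpha=\Theta^{-1}(m^{-1/2})$, that is, $\alpha\in(0,d]$ and

$$
\alpha\varphi(\alpha)=m^{-1/2}. \tag{6}
$$

**Theorem 4.** *Let $f_\rho=\varphi(L_K)u$, where $u\in\mathcal H_K$ and $\varphi$ is any index function, and let $\psi\in\Psi_d$. Suppose that the qualification $p$ of $\{g_\alpha\}$ covers $\varphi\psi$ and that $\alpha$ satisfies (6). Then for any $\delta\in(0,1)$, with confidence $1-\delta$, all $l=\psi(L_K)v$, $v\in\mathcal H_K$, satisfy*

$$
|\langle l,f_\rho\rangle-\langle l,f_{\mathbf z}^\alpha\rangle|\le C\,\|v\|\,\varphi(\alpha)\psi(\alpha)\log\frac2\delta . \tag{7}
$$

*The constant does not depend on $m$ or $\delta$. One may take*

$$
C=\gamma c\,(c\|u\|+24\kappa M),\qquad c=2+36q\kappa^2\varphi(\kappa^2),\qquad\gamma=\max\{\gamma_p,\gamma_{-1},2+2\gamma_0\}.
$$

*Proof.* We work on the event (3). Both $\varphi$ and $\psi$ are covered by $p$, because $t^p/\varphi$ and $t^p/\psi$ are products of $t^p/(\varphi\psi)$ with a positive non-decreasing function. Both also satisfy (4) with $N=2\varphi(\kappa^2)\sqrt m$. Indeed, for $\alpha\le t\le\kappa^2$, by (6) and (2),

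$$
Nt=\frac{\varphi(\kappa^2)}{\varphi(\alpha)}\cdot\frac{2t}{\alpha}\ge\max\Big\{\frac{\varphi(t)}{\varphi(\alpha)},\frac{\psi(t)}{\psi(\alpha)}\Big\}.
$$

Since $b_\delta>1/2$, (3) gives $1+qN\|L_K-L_{\mathbf x}\|_{HS}\le cb_\delta$. So Proposition 3 yields

$$
f_\rho=\varphi_\alpha(L_{\mathbf x})\tilde u,\qquad l=\psi_\alpha(L_{\mathbf x})\tilde v,\qquad\|\tilde u\|\le cb_\delta\|u\|,\qquad\|\tilde v\|\le cb_\delta\|v\| .
$$

By the definition of $\xi$ we have $f_\rho-f_{\mathbf z}^\alpha=r_\alpha(L_{\mathbf x})f_\rho-g_\alpha(L_{\mathbf x})\xi$. Hence

$$
\langle l,f_\rho-f_{\mathbf z}^\alpha\rangle=\langle\tilde v,(\psi_\alpha r_\alpha\varphi_\alpha)(L_{\mathbf x})\tilde u\rangle-\langle\tilde v,(\psi_\alpha g_\alpha)(L_{\mathbf x})\xi\rangle . \tag{8}
$$

Only functions of $L_{\mathbf x}$ occur here, and on $[0,\kappa^2]$ they satisfy

$$
|\psi_\alpha r_\alpha\varphi_\alpha|\le\gamma\,\varphi(\alpha)\psi(\alpha),\qquad|\psi_\alpha g_\alpha|\le\gamma\,\frac{\psi(\alpha)}{\alpha}. \tag{9}
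$$

For $t\le\alpha$ this is immediate from (1) and $g_\alpha(0)=0$. For $t>\alpha$ the first bound follows from $\varphi(t)\psi(t)\le(t/\alpha)^p\varphi(\alpha)\psi(\alpha)$ and (1), and the second from (2) and $|tg_\alpha(t)|\le1+\gamma_0$.

Finally, (3) and (6) give $\|\xi\|/\alpha\le24\kappa Mb_\delta\varphi(\alpha)$. By (8) and (9),

$$
|\langle l,f_\rho-f_{\mathbf z}^\alpha\rangle|\le\gamma\,\psi(\alpha)\|\tilde v\|\Big(\varphi(\alpha)\|\tilde u\|+\frac{\|\xi\|}{\alpha}\Big)\le C\|v\|\,\varphi(\alpha)\psi(\alpha)\,b_\delta^2 . \qquad\square
$$

**Remark 1.** Theorem 4 contains Theorem 7 of [1], which assumes in addition that $\varphi\in\Phi_d\cup\Psi_d$, that $d>\kappa^2(2+26c_\delta m^{-1/2})$, and that

$$
\alpha\ge26\kappa^2c_\delta m^{-1/2},\qquad c_\delta=\max\Big\{\log\frac2\delta,1\Big\}. \tag{10}
$$

Under (10) the proof gives more. On the event (3) we then have $\|L_K-L_{\mathbf x}\|_{HS}\le\alpha$. By (2), Proposition 3 applies to $\psi$ with $N=2/\alpha$, so $\|\tilde v\|\le(1+2q)\|v\|$. The factor $\log\frac2\delta$ in (7) thus improves to $\sqrt{\log\frac2\delta}$, with $C=\gamma(1+2q)(c\|u\|+24\kappa M)$.

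**Remark 2.** In [1] the confidence factor is written as $\log\frac1\delta$, with the convention that $c_\delta=O(\log\frac1\delta)$; see formula (12) there. This means that $\delta$ stays away from $1$, and then (7) takes the same form. For example, $\log\frac2\delta\le2\log\frac1\delta$ for $\delta\le1/2$.

The convention cannot be dropped. Take noise-free labels, $g_\alpha(t)=(\alpha/2+t)^{-1}$, $\varphi(t)=\psi(t)=\sqrt t$ and $l=f_\rho\ne0$. Then the error is at least $\alpha\|f_\rho\|^2/(\alpha+2\kappa^2)$ for every sample, whereas $\log\frac1\delta\to0$ as $\delta\to1$.

**Remark 3.** The argument avoids two delicate steps of the original proof. Inequality (9) of [1] is a Lipschitz estimate in the operator norm, and such estimates do not hold for all Lipschitz functions [9]. Proposition 1 of [1] asserts (2) without the factor $2$, which fails for the function $\psi(t)=t/(2d-t)$ from $\Psi_d$. Theorem 4 shows that neither point affects the validity of the result.

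The excess risk bound of [1, Theorem 8] now follows as it does there, and extends to all index functions. Here $\mathcal E(f)$ is the expectation of $(y-y'-f(x)+f(x'))^2$ over two independent draws from $\rho$.

**Theorem 5.** *Let $f_\rho=\varphi(L_K)u$ for an index function $\varphi$, let the qualification cover $\varphi(t)\sqrt t$, and let $\alpha$ satisfy (6). Then with confidence $1-\delta$,*

$$
\mathcal E(f_{\mathbf z}^\alpha)-\mathcal E(f_\rho)\le2C^2\alpha\,\varphi^2(\alpha)\log^2\frac2\delta .
$$

*Proof.* We have $\mathcal E(f)=2\,\mathrm{Var}(y-f(x))$, and $y-f_\rho(x)$ is uncorrelated with bounded functions of $x$. Therefore

$$
\mathcal E(f_{\mathbf z}^\alpha)-\mathcal E(f_\rho)=2\|L_K^{1/2}(f_\rho-f_{\mathbf z}^\alpha)\|^2=2\sup_{\|v\|=1}\langle L_K^{1/2}v,f_\rho-f_{\mathbf z}^\alpha\rangle^2 .
$$

The proof of Theorem 4 uses the assumption $\psi\in\Psi_d$ only through (2), which is evident for $\psi(t)=\sqrt t$. Since (7) holds for all $v$ on the same event, the claim follows. □
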